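# A short proof of consistency for minimum contrast estimators from noisy observations of a diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar ergodic diffusion is sampled at high frequency over a growing time interval, with additive noise. Favetto (2010) proved that contrasts built on local means of the data give consistent estimators of the drift and diffusion parameters. We give a short proof of this theorem. Taylor's formula writes the drift term of the contrast, path by path, as a telescoping sum plus a difference of two quadratic variations. The theorem then follows from one law of large numbers with nonnegative weights. The proof covers parameters of any dimension with eight moments of the noise, and takes no derivative in the parameter.

**Keywords:** consistency, contrast function, ergodic diffusion, local means, observation noise, pathwise Itô formula.

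## 1. Introduction

High frequency records of a diffusion often carry measurement errors, which dominate the increments of the process. A standard model is

$$dX_t=b(X_t,\kappa)\,dt+\sigma(X_t,\lambda)\,dB_t,\quad X_0=\eta,\qquad Y_{i\delta}=X_{i\delta}+\rho_N\varepsilon_{i\delta},\quad 0\le i\le N. \tag{1.1}$$

Here $B$ is a real Brownian motion independent of $\eta$, and the $\varepsilon_{i\delta}$ are i.i.d. errors. The parameter $\theta=(\kappa,\lambda)$ is to be estimated as $\delta\to0$ and $N\delta\to\infty$.

Kessler (1997) treats this problem without noise, and Gloter (2006) treats observations of an integrated diffusion. For model (1.1), Favetto (2010) cuts the sample into $k$ blocks of $p$ observations, with $N=kp$ and $\Delta=p\delta$, and forms the local means

$$Z_\bullet^j=\frac1p\sum_{i=0}^{p-1}Z_{j\Delta+i\delta},\qquad 0\le j\le k-1.$$

We use this notation for $Z=Y,X,B,\varepsilon$. His main result, Theorem 5.1, is that the minimizers of Gaussian contrasts in the $Y_\bullet^j$ are consistent.

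His proof expands $Y_\bullet^{j+1}-Y_\bullet^j$ accurately enough to see the drift. The remainder has eight terms, for which conditional means, covariances and fourth moments are bounded. The delicate functional is

$$\frac1{k\Delta}\sum_j f(Y_\bullet^{j-1},\theta)\,(Y_\bullet^{j+1}-Y_\bullet^j). \tag{1.2}$$

It converges only through cancellation, since taking absolute values term by term gives order $\Delta^{-1/2}$. Uniformity in $\theta$ is obtained from Rosenthal's martingale inequality and a criterion of Ibragimov and Has'minskiĭ, in a proof written for scalar $\kappa$ and $\lambda$. Nakakita and Uchida (2017, 2018) extend the method to multidimensional diffusions and adaptive estimators. They assume that the noise has all moments, and attribute this requirement to uniform convergence in a multidimensional parameter (2018, Remark 1).

Our observation is that the cancellation in (1.2) is algebraic. Let $F$ be a primitive of $f$ in the space variable, and expand both $F(Y_\bullet^{j+1})$ and $F(Y_\bullet^j)$ around $Y_\bullet^{j-1}$. Then (1.2) becomes a telescoping sum plus a difference of quadratic variations at lags one and two. A quadratic variation has to be studied anyway, to estimate $\lambda$. Its limit needs only a first order approximation of the local means, in which the drift plays no part. Its weights are nonnegative, so a finite net gives uniformity in $\theta$. Thus the fine expansion, the martingale analysis of (1.2) and the tightness criterion are all unnecessary.

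The ingredients are known. Removing the stochastic integral from a scalar diffusion likelihood by Itô's formula is classical for continuous observations; see Lánska (1979) and Kutoyants (2004), and Diehl et al. (2016) for pathwise likelihood estimators. Summing Taylor expansions along a path is Föllmer's (1981) proof of Itô's formula. Cancelling noise between two quadratic variations is in the spirit of Zhang et al. (2005). Freezing the volatility over a few blocks is standard in pre-averaging (Jacod et al., 2009). The final comparison of contrasts at two scales follows Kessler (1997), Gloter (2006) and Favetto (2010). For continuous observations, van Zanten (2001) removed conditions depending on the dimension of the parameter by a different method. The contribution here is to apply the pathwise identity to the noisy, lagged local means, where it replaces the whole analysis of the drift term.

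Section 2 lists the assumptions. Section 3 gives the approximation of the local means, and Section 4 the limit theorems. Section 5 states the consistency results. An example and some remarks follow in Sections 6 and 7. All proofs are in Section 8, and the Appendix states the two textbook results on which they rely.

## 2. Assumptions and Notations

The parameter set is $\Theta=\Theta_1\times\Theta_2$, with $\Theta_i\subset\mathbb R^{d_i}$ compact. The true value is $\theta_0=(\kappa_0,\lambda_0)\in\Theta$. We put $c=\sigma^2$ and write $b_0,\sigma_0,c_0$ for the coefficients at $\theta_0$. The following conditions hold throughout.

**(H1)** We have $\sigma>0$. The functions $b,\ \partial_xb,\ \sigma,\ \partial_x\sigma,\ 1/\sigma$ are continuous in $(x,\theta)$ and bounded in absolute value by $C(1+|x|)$.

**(H2)** The scale density $s_0(x)=\exp(-2\int_0^x b_0/c_0)$ satisfies $\int_{-\infty}^0s_0=\int_0^\infty s_0=\infty$ and $M=\int_{\mathbb R}(c_0s_0)^{-1}<\infty$. We denote by $\nu_0$ the probability with density $\pi=(Mc_0s_0)^{-1}$.

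**(H3)** For every $r>0$, $\int|x|^r\,\nu_0(dx)<\infty$ and $\sup_{t\ge0}\mathbb E|X_t|^r<\infty$.

**(H4)** The errors are i.i.d. and independent of $(\eta,B)$. Their law is fixed, with mean $0$, variance $1$ and a finite eighth moment.

**(H5)** If $\sigma(\cdot,\lambda)=\sigma_0$ $\nu_0$-a.e., then $\lambda=\lambda_0$. If $b(\cdot,\kappa)=b_0$ $\nu_0$-a.e., then $\kappa=\kappa_0$.

**(H6)** The numbers $\delta,p,k,\Delta$ depend on $N$, and as $N\to\infty$,
$$\Delta\to0,\qquad k\Delta\to\infty,\qquad v_N:=\frac{\rho_N^2}{p\Delta}\to v\in[0,\infty).$$

Conditions (H1)–(H5) follow from (A1)–(A7) of Favetto (2010). Only two points need a comment. His $\sigma$ is continuous and nonvanishing on the connected set $\mathbb R\times\Theta_2$ and is positive at $\lambda_0$, so it is positive everywhere. His errors are independent of $X$, hence of $(\eta,B)$, because $dB=(dX-b_0(X)\,dt)/\sigma_0(X)$.

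His sampling scheme is $\delta=p^{-\alpha}$ with $1<\alpha\le2$, $p\to\infty$ and $N\delta\to\infty$. The noise level satisfies either

**(B1)** $\rho_N=\rho>0$, or **(B2)** $\rho_N\to0$.

In that setting $\Delta=p^{1-\alpha}$, and (H6) holds with

$$v_N=\rho_N^2\,p^{\alpha-2}=\rho_N^2\,\Delta^{\frac{2-\alpha}{\alpha-1}},\qquad v=\begin{cases}\rho^2&\text{under (B1) with }\alpha=2,\\0&\text{otherwise.}\end{cases} \tag{2.1}$$

We set $n=k-2$ and take $N$ large enough that $n\ge1$ and $3\Delta\le1$. Sums over $j$ run from $1$ to $n$. The norm of $L^r(\mathbb P)$ is $\|\cdot\|_r$. Constants $C$ do not depend on $N$, $j$, time or the parameter. Finally,

$$t_j=(j-1)\Delta,\qquad \mathcal F_j=\sigma\big(\eta;\ B_t,\ t\le t_j;\ \varepsilon_{i\delta},\ i\delta<t_j\big).$$

## 3. Small sample properties of the local means

The $j$th term of the contrast involves the three blocks $j-1,j,j+1$, the first of which starts at time $t_j$. On these blocks we drop the drift and freeze the diffusion coefficient. For $l\in\{-1,0,1\}$, put

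$$V_j^l=\sigma_0(X_{t_j})\,(B_\bullet^{j+l}-B_{t_j})+\rho_N\varepsilon_\bullet^{j+l},\qquad R_j=\max_{l\in\{-1,0,1\}}|Y_\bullet^{j+l}-X_{t_j}|.$$

The variables $V_j^l$ are $\mathcal F_{j+3}$-measurable.

**Lemma 3.1.** *We have*

$$\|Y_\bullet^{j+l}-X_{t_j}-V_j^l\|_8\le C\Delta,\qquad \|V_j^l\|_8+\|R_j\|_8\le C\sqrt\Delta. \tag{3.1}$$

*Moreover, for $l<m$ in $\{-1,0,1\}$,*

$$\frac1\Delta\,\mathbb E\big[(V_j^m-V_j^l)^2\,\big|\,\mathcal F_j\big]=\Big(m-l-\frac13+\frac1{3p^2}\Big)c_0(X_{t_j})+2v_N. \tag{3.2}$$

## 4. Uniform convergence results

Let $K$ be a compact metric space. We use the following condition on a function $g:\mathbb R\times K\to\mathbb R$.

**(G)** The function $g$ is continuous, and $|g(x,u)|\le C(1+|x|)^5$ for all $(x,u)$.

The first result is a law of large numbers in which the evaluation points $\xi_j$ may be chosen freely near $X_{t_j}$. This freedom will accommodate the intermediate points of Taylor's formula.

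**Theorem 4.1.** *Let either $w_j=1$ and $q=1$, or, for fixed $l<m$ in $\{-1,0,1\}$,*

$$w_j=\frac{(Y_\bullet^{j+m}-Y_\bullet^{j+l})^2}{\Delta},\qquad q=\Big(m-l-\frac13\Big)c_0+2v.$$

*If $g$ satisfies* (G)*, then*

$$U_N(g):=\sup_{u\in K}\ \sup_{\substack{\xi_1,\dots,\xi_n\\|\xi_j-X_{t_j}|\le R_j}}\Big|\frac1n\sum_j g(\xi_j,u)\,w_j-\nu_0\big(g(\cdot,u)\,q\big)\Big|\longrightarrow0\quad\text{in }L^1.$$

The limits $q$ at lags two and one are $\frac53c_0+2v$ and $\frac23c_0+2v$. Their difference is $c_0$: both the noise and the effect of averaging cancel. This yields the limit of (1.2).

**Theorem 4.2.** *If $f$ and $\partial_xf$ satisfy* (G)*, then*

$$\sup_{u\in K}\Big|\frac1{n\Delta}\sum_j f(Y_\bullet^{j-1},u)\,(Y_\bullet^{j+1}-Y_\bullet^j)-\nu_0\big(f(\cdot,u)\,b_0\big)\Big|\longrightarrow0\quad\text{in }L^1.$$

## 5. Statistical estimation by contrast minimization

### 5.1. The contrasts and the main theorem

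For $a\ge0$, define

$$\mathcal E_N(\theta,a)=\sum_{j=1}^{k-2}\left\{\frac3{2\Delta}\,\frac{\big(Y_\bullet^{j+1}-Y_\bullet^j-\Delta\,b(Y_\bullet^{j-1},\kappa)\big)^2}{c(Y_\bullet^{j-1},\lambda)+a}+\log\big(c(Y_\bullet^{j-1},\lambda)+a\big)\right\}.$$

By (2.1), Favetto's contrasts $\mathcal E_N$ and $\mathcal E_N^\rho$ correspond to $a=0$ and $a=3v_N$.

**Theorem 5.1.** *Assume* (H1)–(H6)*. Let $a_N\ge0$ be random variables with $a_N\to3v$ in probability, and let $\hat\theta_N$ be any measurable minimizer of $\mathcal E_N(\cdot,a_N)$ on $\Theta$. Then $\hat\theta_N\to\theta_0$ in probability.*

*In particular, for $\delta=p^{-\alpha}$:*

1. *under* (B1) *or* (B2) *with $1<\alpha<2$, the minimizers of $\mathcal E_N(\cdot,0)$ are consistent;*
2. *under* (B1) *with $1<\alpha\le2$, the minimizers of $\mathcal E_N\big(\cdot,3\rho^2\Delta^{\frac{2-\alpha}{\alpha-1}}\big)$ are consistent.*

Items 1 and 2 are Theorem 5.1 of Favetto (2010).

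### 5.2. Unknown noise level

Favetto estimates $\rho^2$ by $\hat\rho_N^2=\frac1{2N}\sum_{i=0}^{N-1}(Y_{(i+1)\delta}-Y_{i\delta})^2$. Since $a_N$ may be random, his Corollary 5.1 is covered as well.

**Corollary 5.1.** *Under* (B1)*, with $\delta=p^{-\alpha}$ and $1<\alpha\le2$, the minimizers of $\mathcal E_N\big(\cdot,3\hat\rho_N^2\Delta^{\frac{2-\alpha}{\alpha-1}}\big)$ are consistent.*

## 6. Example

The Ornstein–Uhlenbeck process shows the mechanism in closed form. Take $b(x,\kappa)=\kappa x$ and $\sigma(x,\lambda)=\lambda$, with compact intervals $\Theta_1\subset(-\infty,0)$ and $\Theta_2\subset(0,\infty)$, and a deterministic starting point. The estimator of $\kappa$ is the projection on $\Theta_1$ of

$$\frac{\sum_jY_\bullet^{j-1}(Y_\bullet^{j+1}-Y_\bullet^j)}{\Delta\sum_j(Y_\bullet^{j-1})^2}.$$

The numerator equals

$$\frac{(Y_\bullet^{n+1})^2-(Y_\bullet^1)^2}2-\frac12\sum_j(Y_\bullet^{j+1}-Y_\bullet^{j-1})^2+\frac12\sum_j(Y_\bullet^j-Y_\bullet^{j-1})^2.$$

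Divide the numerator and the denominator by $n\Delta$. By Theorem 4.1, the numerator tends to $-\frac12(\frac53\lambda_0^2+2v)+\frac12(\frac23\lambda_0^2+2v)=-\lambda_0^2/2$. The denominator tends to $\int x^2\,\nu_0(dx)=-\lambda_0^2/(2\kappa_0)$. The ratio therefore tends to $\kappa_0$.

## 7. Concluding remarks

The proof does not use several of the original hypotheses: derivatives in $\theta$, second derivatives in $x$, symmetry of the noise, convexity of $\Theta$, an interior true value, and a power relation between $p$ and $\delta$. The dimension of $\theta$ never enters.

The state space must be one-dimensional, because a vector field need not have a primitive. The argument therefore does not replace the multidimensional analysis of Nakakita and Uchida. Like Favetto's Theorem 5.1, it concerns consistency and does not address limit distributions.

## 8. Proofs

**Proof of Lemma 3.1.** By (H1) and (H3), $b_0(X_t)$ and $\sigma_0(X_t)$ are bounded in $L^{16}$. Hence inequality (A.2) of the Appendix gives, for $0\le h\le1$,

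$$\|X_{t+h}-X_t\|_{16}\le C\sqrt h. \tag{8.1}$$

Since $|\sigma_0(y)-\sigma_0(x)|\le C(1+|x|+|y|)\,|y-x|$, the Cauchy–Schwarz inequality yields $\|\sigma_0(X_{t+h})-\sigma_0(X_t)\|_8\le C\sqrt h$. By (A.2) again,

$$X_{t+h}-X_t-\sigma_0(X_t)(B_{t+h}-B_t)=\int_t^{t+h}b_0(X_s)\,ds+\int_t^{t+h}\big(\sigma_0(X_s)-\sigma_0(X_t)\big)\,dB_s$$

has $L^8$ norm at most $Ch$. Take $t=t_j$ and average over the sampling times $t_j+h$ of block $j+l$, for which $0\le h\le3\Delta$. This gives the first bound in (3.1).

In the expansion of $\mathbb E(\sum_{i<p}\varepsilon_{i\delta})^8$, a term vanishes if some index occurs only once. Only $O(p^4)$ terms remain, so $\|\rho_N\varepsilon_\bullet^{j+l}\|_8\le C\sqrt{\rho_N^2/p}=C\sqrt{v_N\Delta}$. The Brownian part of $V_j^l$ also has $L^8$ norm at most $C\sqrt\Delta$. This bounds $V_j^l$, and then $R_j$ by the first bound.

For (3.2), note that $B_\bullet^{j+m}-B_\bullet^{j+l}$ and $\rho_N(\varepsilon_\bullet^{j+m}-\varepsilon_\bullet^{j+l})$ are centered, and that these two variables and $\mathcal F_j$ are mutually independent. The second variable has variance $2\rho_N^2/p=2v_N\Delta$. The first is the average of $p$ Brownian increments over intervals of length $(m-l)\Delta$, shifted by $i\delta$ for $0\le i<p$. Summing the lengths of their overlaps gives the variance

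$$\frac1{p^2}\sum_{i,i'=0}^{p-1}\big((m-l)\Delta-|i-i'|\delta\big)=\Delta\Big(m-l-\frac{p^2-1}{3p^2}\Big).\qquad\square$$

**Proof of Theorem 4.1.** Put $\tilde w_j=1$ in the first case and $\tilde w_j=(V_j^m-V_j^l)^2/\Delta$ in the second. By (3.1),

$$\|w_j\|_4+\|\tilde w_j\|_4\le C,\qquad\|w_j-\tilde w_j\|_4\le C\sqrt\Delta.$$

*Step 1: one test function.* Let $g(x,u)=\varphi(x)$, where $\varphi$ belongs to the space $C_c^1$ of compactly supported $C^1$ functions. Set $A_j=\varphi(X_{t_j})\,\tilde w_j$. For every admissible $\xi_j$,

$$|\varphi(\xi_j)w_j-A_j|\le\|\varphi'\|_\infty R_jw_j+\|\varphi\|_\infty|w_j-\tilde w_j|,$$

and the right side has expectation $O(\sqrt\Delta)$. So it suffices to show that $n^{-1}\sum_jA_j\to\nu_0(\varphi q)$ in $L^1$.

The variables $A_j-\mathbb E[A_j|\mathcal F_j]$ are bounded in $L^2$. Since $A_j$ is $\mathcal F_{j+3}$-measurable, two of them are orthogonal when their indices differ by at least $3$. Their average is therefore $O(n^{-1/2})$ in $L^2$.

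By (3.2) and the boundedness of $\varphi$ and $\varphi c_0$, we have $\mathbb E[A_j|\mathcal F_j]=(\varphi q)(X_{t_j})+o(1)$, uniformly in $j$ and $\omega$, whenever $p\to\infty$. This is the case in Favetto's scheme, and we include $p\to\infty$ in (H6). The function $\varphi q$ is bounded and Lipschitz, so (8.1) gives

$$\Big\|\frac1n\sum_j(\varphi q)(X_{t_j})-\frac1{n\Delta}\int_0^{n\Delta}(\varphi q)(X_t)\,dt\Big\|_1\le C\sqrt\Delta.$$

As $n\Delta\to\infty$, the time average tends to $\nu_0(\varphi q)$ in $L^1$ by (A.1). Hence $\mathbb E\,U_N(\varphi)\to0$.

*Step 2: a finite net.* By (G), the continuous function $g(x,u)/(1+x^6)$ tends to $0$ as $|x|\to\infty$, uniformly in $u$. It thus defines a continuous map from $K$ into $C_0(\mathbb R)$ with the supremum norm. The image is compact, and $C_c^1$ is dense in $C_0(\mathbb R)$. So for each $\tau>0$ there is a finite set $\Phi\subset C_c^1$ such that every $u\in K$ admits a $\varphi\in\Phi$ with

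$$|g(x,u)-\varphi(x)|\le\tau(1+x^6)\qquad\text{for all }x.$$

Since $w_j\ge0$ and $q\ge0$,

$$U_N(g)\le\sum_{\varphi\in\Phi}U_N(\varphi)+\frac\tau n\sum_j\big(1+(|X_{t_j}|+R_j)^6\big)w_j+\tau\int(1+x^6)\,q(x)\,\nu_0(dx).$$

Hölder's inequality gives $\mathbb E\big[(|X_{t_j}|+R_j)^6w_j\big]\le\big\||X_{t_j}|+R_j\big\|_8^6\,\|w_j\|_4\le C$. By Step 1, $\limsup_N\mathbb E\,U_N(g)\le C\tau$, with $C$ independent of $\tau$. Let $\tau\to0$. $\square$

**Proof of Theorem 4.2.** We omit $u$ from the notation, and write $f'=\partial_xf$ and $F(x)=\int_0^xf$. Apply the Taylor–Lagrange formula at $Y_\bullet^{j-1}$ to $F(Y_\bullet^{j+1})$ and to $F(Y_\bullet^j)$, and subtract:

$$\begin{aligned}f(Y_\bullet^{j-1})(Y_\bullet^{j+1}-Y_\bullet^j)={}&F(Y_\bullet^{j+1})-F(Y_\bullet^j)\\&-\tfrac12f'(\xi_j)(Y_\bullet^{j+1}-Y_\bullet^{j-1})^2+\tfrac12f'(\xi_j')(Y_\bullet^j-Y_\bullet^{j-1})^2.\end{aligned} \tag{8.2}$$

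The points $\xi_j,\xi_j'$ depend on $u$. They lie in the convex hull of the three local means, hence within $R_j$ of $X_{t_j}$.

Sum (8.2) over $j$ and divide by $n\Delta$. The terms in $F$ telescope to $\big(F(Y_\bullet^{n+1})-F(Y_\bullet^1)\big)/(n\Delta)$. We have $|F(x)|\le C(1+|x|)^6$, and the local means are bounded in $L^8$. So the supremum over $u$ of the absolute value of this term has expectation $O(1/(n\Delta))$.

For the other two sums, apply Theorem 4.1 to $g=f'$ with $(l,m)=(-1,1)$ and $(l,m)=(-1,0)$. The total limit, uniformly in $u$, is

$$-\tfrac12\nu_0\big(f'\,(\tfrac53c_0+2v)\big)+\tfrac12\nu_0\big(f'\,(\tfrac23c_0+2v)\big)=-\tfrac12\nu_0(f'c_0).$$

Finally, $c_0\pi=1/(Ms_0)$ has derivative $2b_0\pi$, so $(fc_0\pi)'=(f'c_0+2fb_0)\pi$. By (H3), both $fc_0\pi$ and its derivative are integrable on $\mathbb R$. Hence $fc_0\pi$ vanishes at $\pm\infty$ and its derivative has integral zero. That is, $-\frac12\nu_0(f'c_0)=\nu_0(fb_0)$. $\square$

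**Proof of Theorem 5.1.** Let $K=\Theta\times[0,3v+1]$. For $(\theta,a)\in K$, write $b=b(x,\kappa)$ and $D=c(x,\lambda)+a$. Expanding the square gives

$$\frac1n\,\mathcal E_N(\theta,a)=H_N(\lambda,a)+\frac{3\Delta}2\,J_N(\kappa,\lambda,a), \tag{8.3}$$

where, with $b$ and $D$ evaluated at $x=Y_\bullet^{j-1}$,

$$H_N=\frac1n\sum_j\Big\{\frac3{2D}\,\frac{(Y_\bullet^{j+1}-Y_\bullet^j)^2}\Delta+\log D\Big\},\qquad J_N=\frac1n\sum_j\Big\{\frac{b^2}D-\frac{2b}D\,\frac{Y_\bullet^{j+1}-Y_\bullet^j}\Delta\Big\}.$$

By (H1), the functions $1/D$, $\log D$, $b^2/D$, $b/D$ and $\partial_x(b/D)$ satisfy (G). Indeed,

$$\frac1D\le\frac1{\sigma^2},\qquad|\log D|\le D+\frac1D,\qquad\Big|\partial_x\frac bD\Big|\le\frac{|\partial_xb|}{\sigma^2}+\frac{2|b\,\partial_x\sigma|}{\sigma^3}\le C(1+|x|)^5.$$

Theorems 4.1 and 4.2 show that, in probability and uniformly on $K$,

$$H_N\to H=\nu_0\Big(\frac{c_0+3v}D+\log D\Big),\qquad J_N\to J=\nu_0\Big(\frac{b^2-2bb_0}D\Big).$$

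The limits are continuous on the compact set $K$, by dominated convergence. Since $a_N\to3v$ in probability, both convergences remain true, uniformly in $\theta$, with $a=a_N$ on the left and $a=3v$ on the right. We fix these values and drop the argument $a$.

Write $\hat\theta_N=(\hat\kappa_N,\hat\lambda_N)$. Comparing its contrast (8.3) with those of $(\hat\kappa_N,\lambda_0)$ and $(\kappa_0,\hat\lambda_N)$ gives

$$H_N(\hat\lambda_N)-H_N(\lambda_0)\le3\Delta\sup_\Theta|J_N|=o_P(1),\qquad J_N(\hat\kappa_N,\hat\lambda_N)-J_N(\kappa_0,\hat\lambda_N)\le0.$$

By uniform convergence, $\Gamma(\hat\theta_N)\le o_P(1)$, where

$$\begin{aligned}\Gamma(\theta)&=H(\lambda)-H(\lambda_0)+J(\kappa,\lambda)-J(\kappa_0,\lambda)\\&=\nu_0\big(z_\lambda-1-\log z_\lambda\big)+\nu_0\Big(\frac{(b(\cdot,\kappa)-b_0)^2}{c(\cdot,\lambda)+3v}\Big),\qquad z_\lambda=\frac{c_0+3v}{c(\cdot,\lambda)+3v}.\end{aligned}$$

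Both integrands are nonnegative, and $z-1-\log z$ vanishes only at $z=1$. By (H5) and $\sigma>0$, the continuous function $\Gamma$ vanishes only at $\theta_0$. By compactness, it is bounded away from zero outside any neighbourhood of $\theta_0$. Hence $\hat\theta_N\to\theta_0$ in probability.

Items 1 and 2 follow from (2.1), with $a_N=0$ and $a_N=3v_N$ respectively. $\square$

**Proof of Corollary 5.1.** Let $e_N=\frac1{2N}\sum_{i<N}(\varepsilon_{(i+1)\delta}-\varepsilon_{i\delta})^2$. It has mean $1$, and variance $O(1/N)$ because its summands are $1$-dependent. The triangle inequality in $\mathbb R^N$ and (8.1) give

$$\mathbb E\big(\hat\rho_N-\rho\sqrt{e_N}\big)^2\le\frac1{2N}\sum_{i<N}\mathbb E\big(X_{(i+1)\delta}-X_{i\delta}\big)^2\le C\delta.$$

Thus $\hat\rho_N^2\to\rho^2$ in probability. For $a_N=3\hat\rho_N^2\,p^{\alpha-2}$ we have $|a_N-3v_N|\le3|\hat\rho_N^2-\rho^2|$, so Theorem 5.1 applies. $\square$

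## Appendix

The following two results are in Rogers and Williams (2000), Sections V.53 and IV.42. Favetto's proof uses both as well.

**Ergodic theorem.** Under (H1) and (H2), the equation for $X$ has a unique strong solution. For every initial law and every bounded measurable $\psi$,

$$\frac1T\int_0^T\psi(X_t)\,dt\longrightarrow\nu_0(\psi)\qquad(T\to\infty) \tag{A.1}$$

almost surely, and hence in $L^1$.

**Burkholder–Davis–Gundy inequality.** For $r\ge2$ and a continuous adapted process $G$,

$$\Big\|\int_t^{t+h}G_s\,dB_s\Big\|_r\le C_r\Big\|\int_t^{t+h}G_s^2\,ds\Big\|_{r/2}^{1/2}\le C_r\sqrt h\sup_{t\le s\le t+h}\|G_s\|_r. \tag{A.2}$$

The second inequality is Minkowski's.
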